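\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rd}{\,{\rm d}}
\newcommand{\bsx}{{\boldsymbol x}}
\newcommand{\bst}{{\boldsymbol t}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{The Limits of Product Sampling\\ for the Generalized $L_2$-Discrepancy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the generalized $L_2$-discrepancy of $N$ random points in $[0,1]^d$ whose real weights are chosen optimally after the points have been drawn. All coordinates are independent with a fixed density $\varrho$, and $N$ is at most exponential in $d$. For bounded $\varrho$ we show that a deterministic fixed point equation describes the discrepancy, up to changing $N$ by a polynomial factor in $d$. For several densities this gives the exact exponential cost of random points. With uniform points the normalized discrepancy drops from $1$ to $0$ around $N=\beta^d$, where $\beta=1.464\ldots$ is a product over the zeros of a Bessel function.

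Our main result is that such points are exponentially far from optimal. If $\varrho$ is bounded and has an integrable negative power, then there is a $c>1$ with the following property. Even if one draws $c^d$ times as many points as the best point set needs for the normalized error $c^{-d}$, the normalized error of the random points tends to $1$ in probability. For $p=2$ and these densities, this answers the question of Novak and Pillichshammer how random information compares with deterministic information.
\end{abstract}

\section{Introduction}

The generalized $L_2$-discrepancy of a weighted point set in $[0,1]^d$ is the worst-case error of the corresponding quadrature rule in a Sobolev space of mixed smoothness. To reduce the initial error by a fixed factor one needs exponentially many points in $d$, whatever the weights \cite{NW01}. The base of this exponential is not known. The best upper bounds in the literature come from random points.

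Novak and Pillichshammer \cite{NP25} examined how far these bounds can be improved by a change of measure. They draw the points independently from a product density $\varrho_d=\varrho^{\otimes d}$ and use the weights $1/(N\varrho_d(\bst_k))$. Uniform points then give the base $3/2$. The best density for these weights, which goes back to \cite{PWZ}, gives the base $4/3$. They observe that for moderate $N$ random points outperform all known constructions, and one of their two main questions is how good random information is compared with deterministic information.

\medskip

Two things are needed for an answer. The quality of \emph{information} is measured with the best algorithm that uses it, so the weights must be allowed to depend on the whole sample and to have either sign. And the result must be compared with optimal point sets, about which very little is known. The present paper does both for $p=2$.

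\medskip

Our first goal is to determine the discrepancy of optimally weighted random points. Theorem~\ref{thm:equiv} does this for every bounded density and all $N\le {\rm e}^{Rd}$, with $R$ arbitrary but fixed, in terms of a fixed point equation. The only essential loss is a polynomial factor in $d$ in the number of points. Under an explicit condition on $\varrho$ the problem becomes univariate, and Theorem~\ref{thm:cutoff} gives a sharp threshold with a Gaussian profile. For uniform points the threshold is at $N=\beta^d$, where
\begin{equation}\label{bessel}
\beta=\prod_{k=1}^\infty\Bigl(\frac{j_k^2}{4}\Bigr)^{192/j_k^6}=1.464\ldots
\end{equation}
and $j_k$ are the positive zeros of the Bessel function $J_0$. For the density of \cite{NP25,PWZ} the base lies between $1.308$ and $4/3$. For a linear density it is $1.277\ldots$.

\medskip

Our second goal is the comparison with optimal points. One might hope that a still better density reaches the optimal base. Theorem~\ref{thm:main} shows that no bounded density with an integrable negative power does. For each such density, random points need exponentially more nodes than optimal points, even with optimal weights. The proof does not determine the optimal base. It shows instead that whenever $N$ random points give a nontrivial error reduction, exponentially fewer other points give an exponentially small error.

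\medskip

Section~\ref{sec:back} contains notation and earlier work. The fixed point equation is treated in Section~\ref{sec:weights} and the thresholds in Section~\ref{sec:thresholds}. The main result is proved in Section~\ref{sec:main}. Section~\ref{sec:open} discusses its limitations and lists open problems.

\section{Background}\label{sec:back}

\paragraph{Discrepancy and integration.}
For points $\cP=\{\bst_1,\ldots,\bst_N\}\subset[0,1)^d$ and real weights $\cA=\{a_1,\ldots,a_N\}$, the generalized $L_2$-discrepancy $L_{2,N}(\cP,\cA)$ is the $L_2$-norm of the function
\[
\bsx\mapsto\sum_{k=1}^N a_k\mathbf 1_{[\boldsymbol 0,\bsx)}(\bst_k)-x_1\cdots x_d .
\]
For $N=0$ it equals $3^{-d/2}$. We study the normalized discrepancy with optimal weights,
\[
e(\cP):=3^{d/2}\min_{\cA}L_{2,N}(\cP,\cA).
\]

To shorten the formulas \emph{we replace every coordinate $t$ by $1-t$ from now on}. The nodes then lie in $(0,1]^d$, and the density of \cite{NP25,PWZ} becomes $\varrho^*(t)=\frac32\sqrt t$. Let $H_d=H_1^{\otimes d}$ be the Hilbert space with reproducing kernel $K(\bsx,\bst)=\prod_j\min(x_j,t_j)$. Thus $H_1$ consists of the absolutely continuous $f$ with $f(0)=0$ and $\|f\|=\|f'\|_{L_2}<\infty$. We write
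\[
K_\bst=K(\cdot,\bst),\qquad |\bst|=t_1\cdots t_d=\|K_\bst\|^2,\qquad h_1(t)=\sqrt3\,(t-t^2/2),\qquad h_d=h_1^{\otimes d}.
\]
Then $\|h_d\|=1$ and $\ip f{h_d}=3^{d/2}\int f$. By \cite[Chapter 9]{NW10},
\begin{equation}\label{dist}
e(\cP)={\rm dist}\bigl(h_d,{\rm span}\{K_\bst:\bst\in\cP\}\bigr)=\sup\{\ip f{h_d}:\|f\|\le1,\ f|_\cP=0\}.
\end{equation}

\paragraph{Information complexity.}
Let $N(\eps,d)$ be the least cardinality of a set $\cP$ with $e(\cP)\le\eps$. By \cite{PWZ} or \cite[Theorem 1]{NP25},
\begin{equation}\label{known}
N(\eps,d)\le\lceil(4/3)^d\eps^{-2}\rceil .
\end{equation}
An exponential lower bound for real weights is in \cite{NW01}. For non-negative weights the curse of dimensionality is known for all $p\in(1,\infty)$ by \cite{NP24} and for $p=1$ by \cite{Dick}; see also the survey \cite{NP26}.

\paragraph{Random information.}
Throughout, $\varrho$ is a probability density on $[0,1]$ that does not depend on $d$, and $\cP_N$ consists of $N$ independent points with density $\varrho_d=\varrho^{\otimes d}$. We call $\varrho$ \emph{admissible} if it is bounded and $\int_0^1\varrho^{-\alpha}<\infty$ for some $\alpha>0$. The assumption made in \cite{NP25} for $p=2$ is
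\[
J(\varrho):=\int_0^1\frac{t}{\varrho(t)}\rd t<\infty .
\]
A bounded density with $J(\varrho)<\infty$ is admissible, with $\alpha=1/3$, by H\"older's inequality.

For many problems independent points are optimal or nearly so as far as the rate of convergence is concerned; see \cite{KS,KU} and the surveys \cite{HKNPU,SU}. These results do not compare bases of an exponential growth in $d$.

\paragraph{Related methods.}
Self-consistent equations for the error of Gaussian process regression were proposed as approximations in \cite{MO,SH}. Our equation \eqref{fix} is a noiseless equation of this type. Rigorous versions with a scalar unknown are proved in \cite{CM,MS}, under concentration assumptions on the features. In our setting the unknown is a function. The upper bound in Theorem~\ref{thm:equiv} is the known leverage score argument \cite{Bach,KU}; the new part is the lower bound. Further sources are named where they are used.

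\paragraph{Two probabilistic tools.}
We write $y\otimes y$ for the operator $f\mapsto\ip fy y$. Let $Y_1,\ldots,Y_N$ be i.i.d.\ in a separable Hilbert space with $\|Y_1\|^2\le n$ and $\|\E\, Y_1\otimes Y_1\|\le1$. Then, by \cite[Lemma 1 and the comment after it]{Oli},
\begin{equation}\label{oli}
\PP\Bigl(\Bigl\|\frac1N\sum_kY_k\otimes Y_k-\E\, Y_1\otimes Y_1\Bigr\|\ge\delta\Bigr)\le4N^2{\rm e}^{-\delta^2N/(24n)}\qquad(0<\delta\le1).
\end{equation}
For independent bounded random vectors $y_i\in\R^k$, Rudelson's inequality \cite{Rud}, in the form of \cite[Section 5]{Tr16}, states that, with an absolute constant $C$,
\begin{equation}\label{rud}
\E\Bigl\|\sum_iy_i\otimes y_i\Bigr\|\le2\Bigl\|\sum_i\E\, y_i\otimes y_i\Bigr\|+C\log(2k)\,\E\max_i\|y_i\|^2 .
\end{equation}

\section{Optimal weights for a given density}\label{sec:weights}

Let $m\ge0$ be a measurable function on $(0,1]^d$ with $\int|\bst|\,m(\bst)\rd\bst<\infty$. Put
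\[
A_m=\int K_\bst\otimes K_\bst\,m(\bst)\rd\bst,\qquad \Sigma_m=(I+A_m)^{-1},\qquad \|f\|_m^2=\|f\|^2+\int f^2m .
\]
The operator $A_m$ is positive and of trace class, and $\ip{A_mf}g=\int fg\,m$. The reproducing kernel for the norm $\|\cdot\|_m$ is $K^m(\bsx,\bst)=\ip{\Sigma_mK_\bsx}{K_\bst}$. The quantities
\[
v_m(\bst):=K^m(\bst,\bst)=\sup_{f\ne0}\frac{f(\bst)^2}{\|f\|_m^2},\qquad
\cE(m):=\ip{\Sigma_mh_d}{h_d}=\sup_{f\ne0}\frac{\ip f{h_d}^2}{\|f\|_m^2}
\]
decrease when $m$ increases.

One may think of $m$ as the precision of noisy observations, and of $v_m$ as the variance that remains. It will turn out that an exact function value at a random point $\bst$ is worth about as much as a noisy one whose noise variance is the remaining variance at $\bst$. For real $n>0$ we therefore consider the equation
\begin{equation}\label{fix}
s=T_ns,\qquad\text{where}\quad T_ns:=v_{n\varrho_d/s}.
\end{equation}
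A \emph{subsolution} is a measurable $s$ with $\inf_\bst s(\bst)/|\bst|>0$ and $s\le T_ns$.

\begin{lem}\label{lem:fix}
Let $\varrho\le M$. There is a largest subsolution $s_n$. It solves \eqref{fix}, is symmetric in the coordinates, and satisfies $s_n(\bst)\le|\bst|$.
\end{lem}

\begin{proof}
For $u\in(0,1]$ and $0<\ell\le1/2$ the hat function $\varphi(x)=(1-|x-u|/(\ell u))_+$ satisfies
\begin{equation}\label{hat}
\varphi(u)=1,\qquad\|\varphi\|^2\le\frac2{\ell u},\qquad\int_0^1\varphi(x)^2\frac{\varrho(x)}x\rd x\le2M\ell .
\end{equation}
For $s=c|\bst|$, products of such functions give
\[
T_ns(\bst)\ge|\bst|\,\bigl((2/\ell)^d+(n/c)(2M\ell)^d\bigr)^{-1}.
\]
So $s$ is a subsolution if $n(2M\ell)^d\le\frac12$ and $c\le\frac12(\ell/2)^d$. The map $T_n$ is monotone and $T_ns\le|\bst|$. Hence its iterates, started at $|\bst|$, decrease and stay above every subsolution. They are symmetric. By dominated convergence the associated operators $A_m$ converge in norm, so the pointwise limit solves \eqref{fix}.
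\end{proof}

We put
\[
m_n:=n\varrho_d/s_n,\qquad E(n):=\cE(m_n).
\]
For $n'>n$ the function $s_{n'}$ is a subsolution for $n$. Hence $E$ is non-increasing.

\begin{thm}\label{thm:equiv}
Let $\varrho$ be bounded and $R>0$. There is a $C=C(\varrho,R)$ such that for all $d\ge C$ and all $1\le N\le{\rm e}^{Rd}$, with probability at least $1-C/d$,
\[
\Bigl(1-\frac4d\Bigr)E(d^{C}N)\le e(\cP_N)^2\le\Bigl(1+\frac2d\Bigr)E(d^{-C}N).
\]
\end{thm}

We need two lemmas. The second follows the decoupling argument of \cite{Tr08}.

\begin{lem}\label{lem:sample}
Let $n=\int v_m\,m>0$ and $0<\delta<1$. Let $\cP$ consist of $N$ independent points with density $v_m\,m/n$. Then $e(\cP)^2\le\cE(m)/(1-\delta)$ with probability at least $1-4N^2{\rm e}^{-\delta^2N/(24n)}$.
\end{lem}

\begin{proof}
The vectors $Y_k=\sqrt{n/v_m(\bst_k)}\,\Sigma_m^{1/2}K_{\bst_k}$ satisfy $\|Y_k\|^2=n$ and $\E\,Y_k\otimes Y_k=I-\Sigma_m$. If $f$ vanishes on $\cP$, then $g=\Sigma_m^{-1/2}f$ is orthogonal to all $Y_k$. Outside the event in \eqref{oli} this gives
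\[
\|f\|_m^2-\|f\|^2=\ip{(I-\Sigma_m)g}g\le\delta\|g\|^2=\delta\|f\|_m^2 .
\]
Hence $\ip f{h_d}^2\le\cE(m)\|f\|^2/(1-\delta)$, and \eqref{dist} applies.
\end{proof}

\begin{lem}\label{lem:gram}
Let $u_1,\ldots,u_N$ be i.i.d.\ unit vectors in a separable Hilbert space, with Gram matrix $G$, and let $0<\tau\le1$. Assume that $\|\E\,u_1\otimes u_1\|\le\tau^2/N$ and that $\PP(|G_{ij}|>\tau)\le\tau^2/N^3$ for $i\ne j$. Then $\E\|G-I\|\le C\tau\log(3N)$ with an absolute constant $C$.
\end{lem}

\begin{proof}
Put $Z_{ij}=\min(G_{ij}^2/\tau^2,1)$. Given $u_i$, the $Z_{ij}$ with $j\ne i$ are independent and have mean at most $1/N$. Since ${\rm e}^x\le1+2x$ on $[0,1]$, we get $\E\exp(\sum_{j\ne i}Z_{ij})\le{\rm e}^2$. Thus $\E\max_i\sum_{j\ne i}Z_{ij}\le2+\log N$. With the second assumption,
\[
Q:=\E\max_i\sum_{j\ne i}G_{ij}^2\le\tau^2(3+\log N).
\]
The matrix $G-I$ is four times the average, over all $\mathfrak u\subseteq\{1,\ldots,N\}$, of the matrices $(\mathbf 1_{i\notin\mathfrak u}G_{ij}\mathbf 1_{j\in\mathfrak u})_{i,j}$. Fix $\mathfrak u$ and condition on $(u_j)_{j\in\mathfrak u}$. The rows $y_i=(G_{ij})_{j\in\mathfrak u}$, $i\notin\mathfrak u$, are then independent. By the first assumption, $\|\sum_i\E\,y_i\otimes y_i\|$ is at most $\tau^2$ times the norm of the Gram matrix of $(u_j)_{j\in\mathfrak u}$, hence at most $\tau^2(1+\|G-I\|)$. For $x=\E\|G-I\|$, inequality \eqref{rud} now yields
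\[
x^2\le16\bigl(2\tau^2(1+x)+C\log(2N)\,Q\bigr),
\]
and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
For $m=m_n$ we have $v_m\,m=n\varrho_d$. So the upper bound, for any $C\ge4$ and large $d$, is Lemma~\ref{lem:sample} with $n=d^{-C}N$ and $\delta=1/d$.

For the lower bound we first decorrelate the nodes. Let
\[
\kappa(x,t)=\frac{\min(x,t)}{\max(x,t)}.
\]
If $x,t$ are independent with density $\varrho$, then $\kappa(x,t)<1$ almost surely. Hence we can fix $B>0$ with $\E\,\kappa(x,t)^B\le{\rm e}^{-3R-3}$. Put
\[
\eta=\frac{B\log d}d,\qquad\Gamma(\bsx,\bst)=\prod_{j=1}^d\kappa(x_j,t_j)^\eta,\qquad n=d^{2B+4}N,\qquad m=m_n .
\]
For two independent nodes, Markov's inequality gives
\begin{equation}\label{decor}
\PP(\Gamma>d^{-2})=\PP\Bigl(\prod_j\kappa(x_j,t_j)^B>{\rm e}^{-2d}\Bigr)\le{\rm e}^{-(3R+1)d}.
\end{equation}

We have $\kappa(x,t)^b={\rm e}^{-b|\log x-\log t|}$, and ${\rm e}^{-b|y|}$ is the Fourier transform of $b/(\pi(b^2+\omega^2))$. So $\Gamma$ is positive semidefinite, and $\Gamma(\bsx,\bst)=\sum_i\chi_i(\bsx)\chi_i(\bst)$ with $\sum_i\chi_i^2=1$. Moreover $\min(x,t)=\sqrt{xt}\,\kappa(x,t)^{1/2}$. Comparing the Fourier transforms for $b=\frac12+\eta$ and $b=\frac12$ shows that $(1+2\eta)^dK-K\Gamma$ is positive semidefinite. Note that $(1+2\eta)^d\le d^{2B}$. By the product and inclusion theorems for reproducing kernels \cite{Aro}, we get $\|\sum_i\chi_if_i\|^2\le d^{2B}\sum_i\|f_i\|^2$ for $f_i\in H_d$. Also $(\sum_i\chi_if_i)^2\le\sum_if_i^2$ pointwise. Therefore
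\begin{equation}\label{mult}
\Bigl\|\sum_i\chi_if_i\Bigr\|_m^2\le d^{2B}\sum_i\|f_i\|_m^2 .
\end{equation}

Consider the unit vectors $u(\bst)=s_n(\bst)^{-1/2}\bigl(\chi_i(\bst)\Sigma_m^{1/2}K_\bst\bigr)_i$ in $\ell_2(H_d)$. Their Gram matrix at the nodes is
\[
G_{kl}=\frac{\Gamma(\bst_k,\bst_l)K^m(\bst_k,\bst_l)}{\sqrt{s_n(\bst_k)s_n(\bst_l)}},\qquad\text{so that}\quad|G_{kl}|\le\Gamma(\bst_k,\bst_l).
\]
For $y=(y_i)\in\ell_2(H_d)$ the Cauchy--Schwarz inequality gives
\[
\int\ip{u(\bst)}y^2\varrho_d(\bst)\rd\bst\le\frac1n\sum_i\ip{\Sigma_m^{1/2}A_m\Sigma_m^{1/2}y_i}{y_i}\le\frac{\|y\|^2}n .
\]
In view of \eqref{decor}, Lemma~\ref{lem:gram} applies with $\tau=d^{-2}$ when $d$ is large. So $G\ge\frac12I$ with probability $1-O(1/d)$.

Now let $f=\Sigma_mh_d$, so that $\|f\|_m^2=\ip f{h_d}=E(n)$. Put $b_k=f(\bst_k)/\sqrt{s_n(\bst_k)}$. Then $\E\|b\|^2=(N/n)\int f^2m\le d^{-2B-4}E(n)$. Hence $\|b\|^2\le d^{-2B-3}E(n)$ with probability at least $1-1/d$. On the intersection of the two events define
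\[
a=G^{-1}b,\qquad f_i=\sum_k\frac{a_k\chi_i(\bst_k)}{\sqrt{s_n(\bst_k)}}\,K^m(\cdot,\bst_k),\qquad g=\sum_i\chi_if_i .
\]
Then $g=f$ on $\cP_N$ and $\sum_i\|f_i\|_m^2=a^\top Ga\le2\|b\|^2$. By \eqref{mult}, $\|g\|_m^2\le d^{-2}E(n)$, and hence $|\ip g{h_d}|\le E(n)/d$. Inserting $f-g$ into \eqref{dist} gives
\[
e(\cP_N)\ge\frac{1-1/d}{1+1/d}\,\sqrt{E(n)} .
\]
Since $E$ is non-increasing, the theorem follows for $C$ large enough.
\end{proof}

\section{Thresholds for explicit densities}\label{sec:thresholds}

Let $\varrho$ be bounded with $J(\varrho)<\infty$. Let $W$ be the operator $A_m$ for $d=1$ and $m(t)=\varrho(t)/t$. It is injective and has trace $1$. Its eigenpairs $(\lambda_k,e_k)$, with $\|e_k\|=1$, are the solutions of
\[
-\lambda e''(t)=\frac{\varrho(t)}t\,e(t),\qquad e(0)=e'(1)=0 .
\]
The numbers $w_k=\ip{h_1}{e_k}^2$ sum to $1$. Let $Z$ take the value $\log(1/\lambda_k)$ with probability $w_k$, and put
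\[
D(\varrho)=\E Z,\qquad V(\varrho)={\rm Var}\,Z,\qquad\theta(\varrho)=\sup_{0<t\le1}\int_0^1\kappa(x,t)\varrho(x)\rd x .
\]
By the Cauchy--Schwarz inequality, $\E\,{\rm e}^Z=\sup_f\ip f{h_1}^2/\ip{Wf}f\le3J(\varrho)$. So $D$ and $V$ are finite, and Jensen's inequality gives
\begin{equation}\label{jensen}
\ip{Wh_1}{h_1}^{-1}\le{\rm e}^{D(\varrho)}\le3J(\varrho).
\end{equation}
The right-hand side is the base obtained in \cite{NP25}.

With independent copies $Z_j$ of $Z$, let
\[
E_0(n)=\ip{(I+nW^{\otimes d})^{-1}h_d}{h_d}=\E\,\frac1{1+n\,{\rm e}^{-(Z_1+\cdots+Z_d)}} .
\]
For $s=|\bst|/2$, the test function $f=K_\bst$ gives $T_ns(\bst)\ge|\bst|/(1+2n\theta^d)$. So $s$ is a subsolution if $2n\theta^d\le1$. Since $s_n\le|\bst|$ always holds, we obtain
\begin{equation}\label{sandwich}
E(n)\le E_0(n)\ \text{ for all }n,\qquad E(n)\ge E_0(2n)\ \text{ if }\ 2n\,\theta(\varrho)^d\le1 .
\end{equation}

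\begin{thm}\label{thm:cutoff}
Let $\varrho$ be bounded with $J(\varrho)<\infty$, $V(\varrho)>0$ and $\theta(\varrho){\rm e}^{D(\varrho)}<1$. Let $x\in\R$ and $N=\lceil\exp(dD(\varrho)+x\sqrt{dV(\varrho)})\rceil$. Then
\[
e(\cP_N)^2\longrightarrow1-\Phi(x)\qquad\text{in probability as }d\to\infty,
\]
where $\Phi$ is the standard normal distribution function.
\end{thm}

\begin{proof}
For $n=d^{\pm C}N$ we have $\log n=dD+x\sqrt{dV}+O(\log d)$ and $n\theta^d\to0$. By the central limit theorem, $E_0(n)$ and $E_0(2n)$ tend to $1-\Phi(x)$. Now use \eqref{sandwich} and Theorem~\ref{thm:equiv}.
\end{proof}

The theorem applies to the following three densities. In none of these cases is $h_1$ an eigenfunction, so $V>0$.

\paragraph{Uniform points.}
Here $\theta=\max_t(t/2-t\log t)={\rm e}^{-1/2}$, so that $1/\theta>3/2=3J$. The eigenfunctions are multiples of $\sqrt t\,J_1(j_k\sqrt t)$, and $\lambda_k=4/j_k^2$. This function has squared norm $j_k^2J_1(j_k)^2/4$ and integral $4J_1(j_k)/j_k^2$. Hence $w_k=192/j_k^6$, and ${\rm e}^D$ is the number \eqref{bessel}.

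\paragraph{The density $\varrho^*(t)=\frac32\sqrt t$.}
Here $\theta=\max_t(3t-\frac{12}5t^{3/2})=25/36$ and $\ip{Wh_1}{h_1}=107/140$. By \eqref{jensen},
\[
1.308<{\rm e}^{D(\varrho^*)}\le4/3<1/\theta .
\]

\paragraph{The density $\varrho(t)=2t$.}
Here $\theta=\max_t(2t-\frac43t^2)=3/4$, and the eigenfunctions are multiples of $\sin((k-\frac12)\pi t)$. We get $\lambda_k=8/(\pi^2(2k-1)^2)$ and $w_k=96/(\pi^4(2k-1)^4)$, and therefore
\[
{\rm e}^D=\frac{\pi^2}8\exp\Bigl(\frac{192}{\pi^4}\sum_{k\ge1}\frac{\log(2k-1)}{(2k-1)^4}\Bigr)=1.277\ldots
\]
With the weights of \cite{NP25} this density gives the base $3J=3/2$, the same as uniform points. With optimal weights it is exponentially better than $\varrho^*$.

\begin{remark}
The numbers $D$ and $V$ are the quantum relative entropy of $h_1\otimes h_1$ with respect to $W$ and its variance. Expansions of the same form are known in quantum hypothesis testing \cite{Li} and for the approximation of random fields from arbitrary linear information \cite{LT}. Neither result is used here.
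\end{remark}

\section{Change of measure beyond product densities}\label{sec:main}

We now come to the main result. It does not need the condition $\theta{\rm e}^D<1$.

\begin{thm}\label{thm:main}
For every admissible density $\varrho$ there is a $c>1$ such that the following holds. If $1\le N_d\le c^d\,N(c^{-d},d)$ for all large $d$, then
\[
e(\cP_{N_d})\longrightarrow1\qquad\text{in probability as }d\to\infty .
\]
In particular, this holds if $1\le N_d\le c^d\,N(\eps,d)$ for some fixed $\eps\in(0,1)$.
\end{thm}

The idea is as follows. For almost every node, the empirical distribution of its $d$ coordinates is close to $\varrho$. Nodes for which this fails are exponentially rare, so we can multiply their number by an exponential factor at almost no cost. We show that these rare nodes nevertheless carry a fixed share of the information. Having more of them then makes the error exponentially small, and this can be traded for exponentially fewer nodes. The one density
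\[
\varrho^\circ(t)=\sqrt3\,h_1(t)=3t-\tfrac32t^2
\]
needs a separate argument.

In this section $\varrho\le M$ is admissible and $d\ge2$. The positive constants $C,c_0,c_1$ depend only on $\varrho$, and in Lemma~\ref{lem:spread} also on $\psi$. The values of $C$ and $c_1$ may change from line to line.

\paragraph{Regularity of the fixed point.}
Write $\bst=(u,\bst')$ and $\bar s(\bst')=\int_0^1s_n(u,\bst')\varrho(u)\rd u$.

\begin{lem}\label{lem:harnack}
With $c_0=(3(4+M))^{-2}$ we have $s_n(u,\bst')\ge c_0\,u\,\bar s(\bst')$ for all $n,u,\bst'$.
\end{lem}

\begin{proof}
Let $B=A_{n\varrho_{d-1}/\bar s}$, acting on $H_{d-1}$. Let $e_l$ be an orthonormal basis of eigenvectors with eigenvalues $\lambda_l$, and put $q(\bst')=\sum_le_l(\bst')^2(1+\lambda_l)^{-1/2}$. We first show that
\begin{equation}\label{sq}
\bar s\le3q .
\end{equation}
Let $U$ be the quantile function of $\varrho$, extended with period $1$. Its variation over a period is at most $2$, so $\int_0^1|U(x+a)-U(x)|\rd x\le2a$. Let $\omega_l$ be the uniform probability density on $[0,\lambda_l^{-1/2}]$ if $\lambda_l\ge1$, and let $\omega_l=0$ otherwise. Fix $\bst'$ and put
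\[
w(a,\bsx)=\sum_{\lambda_l\ge1}\frac{e_l(\bst')\,\omega_l(a)\,e_l(\bsx)}{\lambda_l\,\bar s(\bsx)},\qquad
r_l(x)=K_{U(x)}-\int_0^1\omega_l(a)K_{U(x+a)}\rd a\in H_1 .
\]
Every $f\in H_d$ can be written as $\sum_lf_l\otimes e_l$ with $\sum_l\|f_l\|^2=\|f\|^2$. Here $\lambda_lf_l(u)=\int f(u,\bsx)e_l(\bsx)\,n\varrho_{d-1}(\bsx)/\bar s(\bsx)\rd\bsx$. Hence
\[
f(U(x),\bst')=\sum_le_l(\bst')\ip{f_l}{r_l(x)}+\int_0^1\!\!\int f(U(x+a),\bsx)\,w(a,\bsx)\,n\varrho_{d-1}(\bsx)\rd\bsx\rd a .
\]
We apply the Cauchy--Schwarz inequality with respect to $\|\cdot\|_{m_n}$ and use $s_n=v_{m_n}$. This gives
\[
s_n(U(x),\bst')\le\sum_le_l(\bst')^2\|r_l(x)\|^2+\int_0^1\!\!\int w(a,\bsx)^2s_n(U(x+a),\bsx)\,n\varrho_{d-1}(\bsx)\rd\bsx\rd a .
\]
Integrate over $x\in[0,1]$. On both sides $s_n$ becomes $\bar s$. By orthogonality, the last term becomes $\sum_{\lambda_l\ge1}e_l(\bst')^2\lambda_l^{-1/2}$. Since $\|K_u-K_v\|^2=|u-v|$, we have $\int_0^1\|r_l(x)\|^2\rd x\le\lambda_l^{-1/2}$ if $\lambda_l\ge1$. Otherwise this integral is at most $1$. Thus $\bar s\le2\sqrt2\,q$, which proves \eqref{sq}.

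Now let $\tilde s(u,\bst')=c_0u\bar s(\bst')$. Then $A_{n\varrho_d/\tilde s}=c_0^{-1}W\otimes B$, with $W=A_{\varrho/t}$ on $H_1$ as before. Taking $\ell=\frac12(1+\lambda)^{-1/2}$ in \eqref{hat} shows that
\[
\ip{(I+\lambda W)^{-1}K_u}{K_u}\ge\frac u{(4+M)\sqrt{1+\lambda}}\qquad(\lambda\ge0).
\]
Therefore
\[
T_n\tilde s(u,\bst')\ge\sum_l\frac{u\,e_l(\bst')^2}{(4+M)\sqrt{1+\lambda_l/c_0}}\ge\frac{\sqrt{c_0}}{4+M}\,u\,q(\bst')\ge\tilde s(u,\bst'),
\]
where the last step uses \eqref{sq}. So $\tilde s$ is a subsolution, and $\tilde s\le s_n$.
\end{proof}

\paragraph{Concentration.}
We call $m$ a \emph{tilt} if $m=m_n{\rm e}^\xi$, where $n>0$ and $\xi\ge0$ is a bounded measurable function that changes by at most $2$ when one coordinate is changed. The operator $A=A_m$ is injective because $\varrho>0$ almost everywhere. Let now $e_k$ denote an orthonormal basis of its eigenvectors, with eigenvalues $\mu_k>0$. We complexify $H_d$.

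For a bounded operator $Y$ on $H_d$ and complex $z$, let $Y(z)$ be the operator with matrix $(\mu_k/\mu_l)^z\ip{Ye_l}{e_k}$, provided that it is bounded. Formally $Y(z)=A^zYA^{-z}$. For $z\ge0$ it is characterized by $Y(z)A^z=A^zY$, so the map $Y\mapsto Y(z)$ is multiplicative. Suppose that $\|Yf\|_{L_2(m)}\le b\|f\|_{L_2(m)}$ for all $f\in H_d$. Then $\|Y(z)\|\le b$ for ${\rm Re}\,z=\frac12$, and $\|Y(z)\|=\|Y\|$ for ${\rm Re}\,z=0$. The three lines theorem, applied to finite sections, gives
\begin{equation}\label{three}
\|Y(z)\|\le\|Y\|^{1-2x}b^{2x}\qquad\text{for }x={\rm Re}\,z\in[0,\tfrac12].
\end{equation}
The function $Y(z)$ is analytic inside this strip and weakly continuous on its closure. If $Y$ is self-adjoint, then $Y(-\bar z)=Y(z)^*$.

Let $P_j$ be the projection $f\mapsto\ip f{h_1}h_1$ acting on the $j$th coordinate. Let $X_m$ be a random variable that takes the value $\log\mu_k$ with probability $|\ip{h_d}{e_k}|^2$, and put $\Lambda(m)=\E X_m$. Note that $\cE(m)=\E\,(1+{\rm e}^{X_m})^{-1}$.

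\begin{lem}\label{lem:conc}
There is an $x_0=x_0(\varrho)>0$ such that the following holds for every tilt $m$.
\begin{enumerate}
\item[(a)] $\|P_j(z)\|\le C$ for $|{\rm Re}\,z|\le x_0$, and $\|P_j(z)-P_j\|\le C|z|$ for $|z|\le x_0/2$.
\item[(b)] $\Lambda(m)$ is finite, and $\PP(|X_m-\Lambda(m)|\ge\Delta)\le C\exp(-c_1\min(\Delta^2/d,\Delta))$ for all $\Delta>0$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) By symmetry we may take $j=1$. For $k\ge0$ let $g_k=\sqrt3\int_{\{\varrho>2^{-k}\}}K_u\rd u$. Then $\|g_k\|\le\sqrt3$, and admissibility gives $\|g_k-h_1\|\le C2^{-\alpha k}$. Let $Q_k$ be the operator $f\mapsto\ip f{g_k}g_k$ acting on the first coordinate. For fixed $\bst'$, the Cauchy--Schwarz inequality gives
\[
|\ip{f(\cdot,\bst')}{g_k}|^2\le3\cdot4^k\,\bar s(\bst')\int_0^1|f(u,\bst')|^2\frac{\varrho(u)}{s_n(u,\bst')}\rd u .
\]
Lemma~\ref{lem:harnack} and $g_k(u)^2\le3u$ give
\[
\int_0^1g_k(u)^2\frac{\varrho(u)}{s_n(u,\bst')}\rd u\le\frac3{c_0\,\bar s(\bst')} .
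\]
Hence $\|Q_kf\|_{L_2(m_n)}\le C2^k\|f\|_{L_2(m_n)}$. The same holds in $L_2(m)$, because ${\rm e}^\xi$ varies by at most a factor ${\rm e}^2$ in the first coordinate.

Now $P_1=Q_0+\sum_k(Q_{k+1}-Q_k)$. The $k$th term is self-adjoint and has norm at most $C2^{-\alpha k}$ on $H_d$. Put $x_0=\alpha/(4+4\alpha)$. By \eqref{three}, $\|(Q_{k+1}-Q_k)(z)\|\le C2^{-\alpha k/2}$ for $|{\rm Re}\,z|\le x_0$. Summation gives the first claim. The matrix entries of $P_1(z)$ are entire functions, so Cauchy's estimate gives the second.

(b) For $b\in\R$ let $f$ and $g$ be the spectral projections of $h_d$ corresponding to $\log\mu_k\le b$ and to $\log\mu_k\ge b+\Delta$, respectively. Put
\[
Y_\zeta=\prod_{j=1}^d\bigl(P_j+\zeta(I-P_j)\bigr),\qquad\phi(\zeta)=\ip{Y_\zeta f}g .
\]
The polynomial $\phi$ is bounded by $1$ on the unit disc. Since $Y_0$ is the projection onto $h_d$, we have $\phi(0)=\|f\|^2\|g\|^2$. By (a), $\|Y_\zeta(x_0)\|\le(1+C|\zeta-1|)^d$. Hence
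\[
|\phi(\zeta)|=|\ip{Y_\zeta(x_0)A^{x_0}f}{A^{-x_0}g}|\le{\rm e}^{Cd|\zeta-1|-x_0\Delta}.
\]
So $|\phi|\le{\rm e}^{-x_0\Delta/2}$ on the arc $|\arg\zeta|\le\min(1,x_0\Delta/(2Cd))$ of the unit circle. As $\log|\phi|$ is subharmonic,
\[
\PP(X_m\le b)\,\PP(X_m\ge b+\Delta)=\phi(0)\le\exp(-c_1\min(\Delta^2/d,\Delta)).
\]
Taking a median for $b$, and then for $b+\Delta$, gives concentration around the median. The mean therefore exists and differs from the median by at most $C\sqrt d$. The claim follows after adjusting the constants.
\end{proof}

Inequalities like (b) are known for local Hamiltonians in product states; see \cite{KAAV}. Here (a) takes the place of locality.

\paragraph{Where the information lies.}
For any $m$ such that $A_m$ is injective, define
\[
\rd\nu_m(\bst)=\int_0^\infty\bigl((A_m+\lambda)^{-1}h_d\bigr)(\bst)^2\rd\lambda\ m(\bst)\rd\bst .
\]
This is a probability measure, since $\int_0^\infty\mu(\mu+\lambda)^{-2}\rd\lambda=1$. It describes how $\Lambda$ responds to a change of $m$. Indeed, let $\xi\ge0$ be bounded and let $\Lambda(m)$ be finite. Use $\log\mu=\int_0^\infty((1+\lambda)^{-1}-(\mu+\lambda)^{-1})\rd\lambda$, differentiate the resolvent, and apply Tonelli's theorem. This gives
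\begin{equation}\label{deriv}
\Lambda(m{\rm e}^{r\xi})-\Lambda(m)=\int_0^r\int\xi\rd\nu_{m{\rm e}^{\gamma\xi}}\rd\gamma\qquad(r>0).
\end{equation}

Let $\mathcal U:H_d\to L_2(m)$ be the isometry with $\mathcal Ue_k=e_k/\sqrt{\mu_k}$, and let $p(y)=\pi/(1+\cosh2\pi y)$. For every bounded function $\phi$ we have
\begin{equation}\label{rot}
\int\phi\rd\nu_m=\int_\R p(y)\int\phi\,|\mathcal UA^{-{\rm i}y}h_d|^2\,m\rd y .
\end{equation}
To see this, regard both sides as bounded quadratic forms in $h_d$. They agree on pairs of eigenvectors because, with $x=\log(\mu/\mu')$,
\[
\int_0^\infty\frac{\sqrt{\mu\mu'}\rd\lambda}{(\mu+\lambda)(\mu'+\lambda)}=\frac{x/2}{\sinh(x/2)}=\int_\R p(y){\rm e}^{{\rm i}xy}\rd y .
\]
This representation, and its combination with Hirschman's lemma, are familiar from trace inequalities \cite{SBT}.

The next lemma is the key step. Under $\varrho_d$ the sum $S$ below is of order $\sqrt d$. Under $\nu_m$ it is of order $d$.

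\begin{lem}\label{lem:spread}
Let $\psi\in C^1[0,1]$ be real with $|\psi|\le1$, $\int\psi\varrho=0$ and $b:=\int\psi\varrho^\circ\ne0$. Put $S(\bst)=\sum_j\psi(t_j)$. There is an $r\in(0,1]$, depending only on $\varrho$ and $\psi$, such that $\int|S|\rd\nu_m\ge2rd$ for every tilt $m$.
\end{lem}

\begin{proof}
Let $\Psi_j$ be multiplication by $\psi(t_j)$. Its norm is at most $C$ on $H_d$ and at most $1$ on $L_2(m)$. By \eqref{three},
\[
F(z)=\frac1d\sum_{j=1}^d\ip{\Psi_j(z)h_d}{h_d}
\]
is analytic in the strip $0<{\rm Re}\,z<\frac12$, continuous on its closure, and bounded by $C$.

Since $\ip{\psi h_1}{h_1}=b$, we have $P_j\Psi_jP_j=bP_j$. Hence $P_j(z)\Psi_j(z)P_j(z)=bP_j(z)$ for small $z>0$. Together with $P_jh_d=h_d$ and Lemma~\ref{lem:conc}(a), this gives $|F(z)-b|\le Cz$. So there is a $\vartheta\in(0,\frac12]$, depending only on $\varrho$ and $\psi$, with $|F(\vartheta/2)|\ge|b|/2$.

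On the line ${\rm Re}\,z=\frac12$ we use $\mu_k\ip{\Psi_je_l}{e_k}=\int\psi(t_j)\,e_l\overline{e_k}\,m$ and find
\[
F(\tfrac12+{\rm i}y)=\frac1d\int S\,|\mathcal UA^{-{\rm i}y}h_d|^2\,m .
\]
By \eqref{rot},
\[
\frac1d\int|S|\rd\nu_m\ge\mathcal I:=\int_\R p(y)\,|F(\tfrac12+{\rm i}y)|\rd y .
\]
Hirschman's lemma \cite{Hir}, which is the Poisson estimate for $\log|F|$ in a strip, states that
\[
\log|F(\vartheta/2)|\le(1-\vartheta)\log C+\vartheta\int_\R p_\vartheta(y)\log|F(\tfrac12+{\rm i}y)|\rd y ,
\]
with the probability density
\[
p_\vartheta(y)=\frac{\sin\pi\vartheta}{\vartheta\,(\cosh2\pi y+\cos\pi\vartheta)}\le2p(y).
\]
By Jensen's inequality, $|b|/2\le C^{1-\vartheta}(2\mathcal I)^\vartheta$. So $\mathcal I$ is bounded below as claimed.
\end{proof}

\paragraph{Trading accuracy for nodes.}
The last lemma uses the counting argument for decomposable kernels from \cite{NW01}.

\begin{lem}\label{lem:trade}
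Let $\cP$ have $N$ nodes and let $1\le k<d$. There is a set $\cP'$ in dimension $d$ with at most $2(3/4)^kN$ nodes and $e(\cP')^2\le32^ke(\cP)^2+(8/9)^k$.
\end{lem}

\begin{proof}
Halve each of the first $k$ coordinate intervals. One of the $2^k$ open cells contains the projections of at most $2^{-k}N$ nodes. On each half interval, the parabola $\varphi$ that vanishes at the end points, extended by zero and normalized by $\|\varphi\|=1$, satisfies $\ip\varphi{h_1}^2=1/32$. Take the inner product, in the first $k$ coordinates, with the product of the parabolas that belong to the chosen cell. This map from $H_d$ to $H_{d-k}$ has norm $1$. It sends $h_d$ to $\pm32^{-k/2}h_{d-k}$. It sends $K_\bst$ to a multiple of a kernel function, which is zero for nodes outside the cell. So there is a set $\cP_1$ in dimension $d-k$ with at most $2^{-k}N$ nodes and $e(\cP_1)^2\le32^ke(\cP)^2$.

By \eqref{known} there is a set $\cP_2$ in dimension $k$ with at most $2(3/2)^k$ nodes and $e(\cP_2)^2\le(8/9)^k$. Take $\cP'=\cP_2\times\cP_1$ and use $1-e(\cP')^2=(1-e(\cP_1)^2)(1-e(\cP_2)^2)$.
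\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Case 1: $\varrho$ is not almost everywhere equal to $\varrho^\circ$.} Then there is a polynomial $\psi$ as in Lemma~\ref{lem:spread}; let $r$ be the corresponding constant. We claim that there is a $\delta>0$ such that for every $\eps\in(0,1)$, all $d\ge d_0(\eps,\varrho)$ and all $1\le n\le2^d$,
\begin{equation}\label{claim}
E(n)\le1-\eps\quad\Longrightarrow\quad N({\rm e}^{-\delta d},d)\le{\rm e}^{-\delta d}\,n .
\end{equation}
Assume $E(n)\le1-\eps$. Then $\PP(X_{m_n}\ge\log(\eps/2))\ge\eps/2$. By Lemma~\ref{lem:conc}(b), $\Lambda(m_n)\ge-C_\eps\sqrt d$, where $C_\eps$ depends only on $\eps$ and $\varrho$. Put
\[
\xi=(|S|-rd)_+,\qquad m'=m_n{\rm e}^{r\xi}.
\]
For $0\le\gamma\le r$ the function $m_n{\rm e}^{\gamma\xi}$ is a tilt. Hence Lemma~\ref{lem:spread} and \eqref{deriv} give
\[
\Lambda(m')\ge\Lambda(m_n)+r^2d\ge\tfrac23r^2d
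\]
for large $d$. Using Lemma~\ref{lem:conc}(b) again, we get
\[
\cE(m')\le{\rm e}^{-r^2d/3}+\PP(X_{m'}\le r^2d/3)\le\tfrac12{\rm e}^{-\delta_1d}
\]
for large $d$, with $\delta_1\in(0,1)$ independent of $\eps$ and $n$.

The passage from $m_n$ to $m'$ costs only a constant factor. Indeed, $v_{m'}\le s_n$, and Hoeffding's lemma gives $\int{\rm e}^{\pm rS}\varrho_d\le{\rm e}^{r^2d/2}$. So
\[
\int v_{m'}\,m'\le n\int{\rm e}^{r\xi}\varrho_d\le n\bigl(1+2{\rm e}^{-r^2d/2}\bigr)\le3n .
\]
For large $d$, Lemma~\ref{lem:sample} with parameter $\frac12$ therefore yields a set $\cP$ with at most $\lceil d^2n\rceil$ nodes and $e(\cP)^2\le{\rm e}^{-\delta_1d}$. Apply Lemma~\ref{lem:trade} with $k=\lfloor\delta_1d/5\rfloor$. We obtain a set with at most $4d^2(3/4)^kn$ nodes and squared error at most $2(8/9)^k$. This proves \eqref{claim}.

Let $c=\min({\rm e}^{\delta/2},1.1)$ and $1\le N_d\le c^dN(c^{-d},d)$. Let $C$ be the constant of Theorem~\ref{thm:equiv} for $R=\log2$. By \eqref{known}, $n=d^CN_d\le2^d$ for large $d$. If $E(n)\le1-\eps$ for a sufficiently large $d$, then \eqref{claim} gives
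\[
N_d\le c^dN({\rm e}^{-\delta d},d)\le{\rm e}^{-\delta d/2}d^CN_d<N_d ,
\]
a contradiction. Hence $E(d^CN_d)\to1$, and Theorem~\ref{thm:equiv} gives the assertion.

\emph{Case 2: $\varrho=\varrho^\circ$.} Here $J(\varrho)<\infty$, so Section~\ref{sec:thresholds} applies. We first show that $\varrho$ does not minimize $D$. Take $d=1$ and $m=\varrho/t$, so that $A_m=W$ and $\Lambda(m)=-D(\varrho)$. Put $f_\lambda=(W+\lambda)^{-1}h_1$. Then $\int_0^\infty\|f_\lambda\|^2\rd\lambda=\E\,{\rm e}^Z<\infty$. The density of $\nu_m$ with respect to $\varrho(t)\rd t$ is
\[
\frac1t\int_0^\infty f_\lambda(t)^2\rd\lambda\le\int_0^t\int_0^\infty f_\lambda'(x)^2\rd\lambda\rd x ,
\]
and this tends to $0$ as $t\to0$. So $\int\xi\rd\nu_m>\int\xi\varrho$ for $\xi=\mathbf 1_{(a,1]}$ with small $a>0$. The density $\varrho_\gamma$ proportional to $\varrho\,{\rm e}^{\gamma\xi}$ satisfies
\[
D(\varrho_\gamma)=-\Lambda(m{\rm e}^{\gamma\xi})+\log\int{\rm e}^{\gamma\xi}\varrho .
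\]
By \eqref{deriv} and Fatou's lemma, $D(\varrho_\gamma)<D(\varrho)$ for small $\gamma>0$.

Next, $\theta(\varrho)=\max_t(\frac94t-2t^2+\frac38t^3)=0.723\ldots<3/4$, so $D(\varrho^*)<\log(1/\theta(\varrho))$. With $\tilde\varrho$ equal to one of $\varrho_\gamma$ and $\varrho^*$, we can therefore choose $R_1,R_2$ such that
\[
D(\tilde\varrho)<R_1<R_2<\min\bigl(D(\varrho),\log(1/\theta(\varrho))\bigr).
\]
For $\tilde\varrho$ we have $E_0(n)\le n^{-b}(\E\,{\rm e}^{bZ})^d$ for $0\le b\le1$. For $n={\rm e}^{R_1d}$ and small $b>0$ this is exponentially small in $d$. By \eqref{sandwich} and Theorem~\ref{thm:equiv}, there is a $c>1$ with $c^dN(c^{-d},d)\le{\rm e}^{R_2d}$ for large $d$. For $\varrho$, on the other hand, \eqref{sandwich} and the law of large numbers give $E(d^C{\rm e}^{R_2d})\to1$ for every fixed $C$. Another application of Theorem~\ref{thm:equiv} completes the proof.
\end{proof}

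\section{Limitations, and open problems}\label{sec:open}

Some restriction on the sampling distribution is unavoidable in Theorem~\ref{thm:main}. If $\cP$ is an optimal set with $N$ nodes, then $O(N\log N)$ independent draws from the uniform distribution on $\cP$ recover $\cP$ with high probability. Independent points from arbitrary distributions are thus as good as optimal points, up to a factor $O(d)$ in the range considered here. The theorem says that product sampling from a fixed admissible density loses an exponential factor. The better point sets in its proof are not explicit: they come from sampling with the non-product density proportional to $v_{m'}\,m'$.

The constant $c$ depends on $\varrho$, and the proof gives a value very close to $1$. For the two densities considered for $p=2$ in \cite{NP25}, Section~\ref{sec:thresholds} gives explicit losses at fixed $\eps$. Already in comparison with the density $2t$, uniform points lose a factor of at least $1.14^d$, and $\varrho^*$ loses at least $1.02^d$, for large $d$.

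\paragraph{Open problems.}
\begin{enumerate}
\item Does Theorem~\ref{thm:main} hold for $p\ne2$, in particular for $p=1$? Our proofs depend on the Hilbert space structure.
\item Does it hold with an absolute constant $c$ for all product measures, including those that depend on $d$?
\item Can independent points from permutation invariant densities that are bounded by $M^d$ reach the optimal base?
\item What is the infimum of $D(\varrho)$, and what is the exact exponential growth rate of $N(\eps,d)$?
\end{enumerate}

\end{document}
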